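\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,parskip,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Market Making with Limit Order Book Beyond I.I.D.\ Valuations:\\ Optimal Regret from Stochastic to Adversarial Traders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
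We study online market making with limit order book feedback, where a trader's valuation is seen only if it falls inside the posted spread. \citet{VSM} prove $\tO(\sqrt T)$ regret for adversarial market prices and i.i.d.\ valuations, and a linear lower bound for adversarial valuations. We remove the i.i.d.\ assumption and find the minimax regret, up to logarithmic factors, on the whole range between these two results. Let $\kappa\in[1,T]$ be the mass of the smallest measure that dominates the conditional laws of all the valuations. Thus $\kappa=1$ for i.i.d.\ valuations, and $\kappa\le1/\sigma$ for an adaptive $\sigma$-smooth adversary with an unknown base measure. We give a polynomial-time algorithm with high-probability regret $\tO(\sqrt{\kappa T})$, even when each market price is chosen with knowledge of the current valuation. This holds for all laws if a trader whose valuation equals the ask buys, and for all atomless laws if such a trader does not. In the remaining case the regret is $\tO(\sqrt T+(\kappa-1)^{1/3}T^{2/3})$. We prove matching lower bounds for both rates.
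\end{abstract}

\section{Introduction}

A market maker repeatedly offers to buy an asset at a bid and to sell it at an ask. The offer is made before the maker knows the market price or the valuation of the next trader. \citet{CCCFP} cast this as an online learning problem, with regret measured against the best fixed pair of quotes. \citet{MR} introduce limit order book feedback, in which the maker sees the valuation of any trader who declines both quotes. For i.i.d.\ valuations and oblivious prices they obtain $\tO(T^{2/3})$ expected regret.

\citet{VSM} improve this to $\cO(\sqrt T\log(T/\delta))$ with probability $1-\delta$, against adaptive prices. They also show that regret is linear if the valuations are adversarial. Their upper bound relies on rounding the best quotes to a fixed grid, and this step breaks as soon as there are two populations of traders. Place two valuations $v<v'$ near $1/2$, between the same two grid points. In each round present $v$ with market price $1$, or $v'$ with market price $0$, by a fair coin. Quotes between $v$ and $v'$ earn about $1/2$ per round, whereas every algorithm confined to the grid earns at most about $0$.

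A learner facing changing traders must therefore build its grid from the valuations it sees. With an order book, those are only the valuations of traders with whom it failed to trade. This raises two questions.

\begin{quote}\centering\itshape
$(i)$ Does $\tO(\sqrt T)$ regret survive when an adversary changes the law of the valuations?\\
$(ii)$ How does the optimal regret grow from $\sqrt T$ to $T$ as the adversary gains freedom?
\end{quote}

We answer both in terms of a number $\kappa\in[1,T]$ that is defined for every valuation process. The answer depends on a detail in which the two papers above differ. A trader whose valuation equals the ask buys in \citet{MR}, which we call the \emph{inclusive} rule, and does not buy in \citet{VSM}, which we call the \emph{strict} rule.

\subsection{Original Contributions}

Our adversary chooses the law $\mu_t$ of each valuation adaptively, and it chooses the market price after seeing that valuation. The number $\kappa$ is the mass of the smallest measure dominating $\mu_1,\dots,\mu_T$. The learner does not know this measure.

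\begin{itemize}
\item \textbf{Square-root regret without stationarity.} Under the inclusive rule, or under the strict rule with atomless laws, we obtain regret $\tO(\sqrt{\kappa T})$ with high probability (Theorem~\ref{th:main}). The tuning uses an upper bound on $\kappa$. No such bound is needed if the valuations do not react to the learner (Theorem~\ref{th:free}).
\item \textbf{Arbitrary laws under the strict rule.} The same algorithm, with one step switched off, has regret $\tO(\sqrt T+(\kappa-1)^{1/3}T^{2/3})$ (Theorem~\ref{th:strict}). In the setting of \citet{VSM} it recovers their main theorem with the same logarithmic factor (Proposition~\ref{pr:iid}).
\item \textbf{Matching lower bounds.} Both rates are optimal up to logarithmic factors for every $\kappa\in[1,T]$ (Theorems~\ref{th:lb1} and~\ref{th:lb2}). In the first case the order book is therefore as good as full feedback. In the second it is polynomially worse, already at $\kappa=2$.
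\end{itemize}

Table~\ref{tab} compares these results with the earlier ones.

\begin{table}[h]
\centering\small
\caption{Regret under limit order book feedback with adversarial market prices.}\label{tab}
\begin{tabular}{llcc}
\toprule
Valuations & Tie rule & \citet{VSM} & This paper\\
\midrule
i.i.d.\ ($\kappa=1$) & strict & $\cO(\sqrt T\log(T/\delta))$ & $\cO(\sqrt T\log(T/\delta))$\\
any $\kappa$, any laws & inclusive & -- & $\widetilde\Theta(\sqrt{\kappa T})$\\
any $\kappa$, atomless laws & strict & -- & $\widetilde\Theta(\sqrt{\kappa T})$\\
any $\kappa$, any laws & strict & $\Omega(T)$ at $\kappa=T$ & $\widetilde\Theta(\sqrt T+(\kappa-1)^{1/3}T^{2/3})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}

The closest work is \citet{VSM}. We take three ideas from it: learning the bid and the ask separately, reordering crossed quotes at no loss, and bounding the ratio of sampling to observation probabilities by a logarithm. Other recent papers change the trading model, by adding inventory constraints \citep{MRS} or persistent orders \citep{CCCFP2}.

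Smoothed adversaries are studied by \citet{RST} and \citet{HRS}. For an unknown base measure, \citet{BRS} treat well-specified regression, and \citet{Bl} obtains $\tO(\sqrt{dT/\sigma})$ regret for classification with VC dimension $d$. Later work includes \citet{BSR}, \citet{CY} and \citet{VBRS}. In these papers the learner sees every instance and builds its approximation of the class from them. In our problem the instances themselves are censored, and Theorem~\ref{th:lb2} shows that this can change the rate. Our hierarchy of experts follows the idea of Blanchard's recursive covers. The number $\kappa$ is the coverability coefficient \citep{XFBJK} of the realized laws, and Lemma~\ref{le:split} is a one-dimensional relative of the exploration bounds in that literature.

\citet{CGGG} use chaining with one-sided feedback for Lipschitz losses and fixed covers. Estimating local differences of payoffs from censored data appears in \citet{LMN}. Our update combines Prod with excess gains \citep{CMS,GSE}, weight sharing \citep{HW} and implicit exploration \citep{Neu}. Our bonus has the form used in Exp3.P \citep{ACFS}. It compensates sub-learners that receive little feedback, as the negative regret term of \citet{ALNS} does.

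\section{Preliminaries}

There are $T\ge2$ rounds. Round $t$ proceeds as follows.
\begin{enumerate}
\item Knowing the past, the adversary chooses a law $\mu_t$ on $[0,1]$ and draws a valuation $V_t\sim\mu_t$. It then chooses a market price $M_t\in[0,1]$.
\item Without seeing these, the learner posts an ask $A_t$ and a bid $B_t$ in $[0,1]$.
\item If $V_t\le B_t$, the trader sells and the learner earns $M_t-B_t$. If the trader buys, the learner earns $A_t-M_t$. Otherwise it earns $0$.
\item The learner observes $M_t$ and the direction of any trade. It observes $V_t$ if there is no trade.
\end{enumerate}
Under \emph{full feedback}, $V_t$ is always observed. Under the strict rule, the trader buys when $V_t>A_t$, and feasible quotes satisfy $B_t\le A_t$. Under the inclusive rule, the trader buys when $V_t\ge A_t$, and feasible quotes satisfy $B_t<A_t$. We consider two scenarios.
\begin{description}
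\item[(regular)] The rule is inclusive, or it is strict and every $\mu_t$ is atomless.
\item[(strict)] The rule is strict and the laws are arbitrary.
\end{description}

Let $\cF_t$ contain the first $t-1$ rounds and $\mu_t$, so that $\mu_t$ is the law of $V_t$ given $\cF_t$. We write $\E_t$ and $\PP_t$ for conditioning on $\cF_t$. The learner's coins in round $t$ are independent of $(\cF_t,V_t,M_t)$.

Let $\nu$ be the smallest measure with $\nu\ge\mu_t$ for all $t$. Its density with respect to $\sum_t\mu_t$ is the maximum of the densities of the $\mu_t$. Define
\[
\kappa=\nu([0,1])\in[1,T].
\]
Both $\nu$ and $\kappa$ may be random. Some examples follow.
\begin{itemize}
\item For i.i.d.\ valuations, $\kappa=1$.
\item If $\mu_t\le\mu/\sigma$ for some probability measure $\mu$, then $\kappa\le1/\sigma$.
\item If the adversary switches or mixes at will among $K$ unknown laws, then $\kappa\le K$.
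\item For drifting laws, $\kappa\le1+\sum_t\|\mu_{t+1}-\mu_t\|_{\mathrm{TV}}$, because $\nu\le\mu_1+\sum_t(\mu_{t+1}-\mu_t)_+$.
\item For arbitrary valuations in random order, $\kappa\le1+\ln T$, because $\nu\le\sum_t\delta_{V_t}/(T-t+1)$.
\end{itemize}

\subsection{Performance Metric}

Let $u_t(a,b)$ be the utility of quotes $(a,b)$ in round $t$. We bound the realized regret
\[
R_T=\sup_{(a,b)\text{ feasible}}\ \sum_{t=1}^T\big(u_t(a,b)-u_t(A_t,B_t)\big)\le2T .
\]
Under either rule we put
\[
u_t^A(x)=(x-M_t)\ind{V_t>x},\qquad u_t^B(x)=(M_t-x)\ind{V_t\le x}.
\]
An inclusive ask $a>0$ earns the left limit $u_t^A(a-)$. Also $u^A_t(1)\le u^A_t(1-)$ and $u^B_t(1)\le u^B_t(0)$. So under either rule
\begin{equation}\label{eq:sides}
\sup_{(a,b)}\sum_tu_t(a,b)\le\sum_{s\in\{A,B\}}\ \sup_{x\in[0,1)}\sum_tu^s_t(x).
\end{equation}
Throughout, $\delta\in(0,1)$, $\Lambda=\ln(T/\delta)$ and $\ip pf=\int f\,dp$. The point mass at $x$ is $\delta_x$. The symbol $\cO$ hides absolute constants, and $\tO$ also hides powers of $\Lambda$.

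\section{Warm up: Learning the Grid}\label{sec:grid}

We first study how well the observed valuations discretize the price axis. This part does not depend on how the quotes are chosen.

\subsection{Algorithm}

Let $\cG=\{0,1/T,\dots,(T-1)/T\}$. The \emph{knots} at round $t$ are the points of $\cG$ and the valuations in $[0,1)$ observed before round $t$. They cut $[0,1)$ into a set $\cC_t$ of \emph{cells} $C=[l_C,r_C)$, with interiors $C^\circ=(l_C,r_C)$. Observing a valuation in $C^\circ$ \emph{splits} $C$ into two cells. We write $C_t(x)$ for the cell containing $x$ at round $t$, and $l_t(x)$ for its left endpoint.

A \emph{node} is an interval that is or has been a cell. A node \emph{exists} from the first round in which it is a cell. There are at most $3T$ nodes, each of length at most $1/T$.

\subsection{Theoretical Results}

A heavy cell that is often visible is soon split. The first lemma says that $\kappa$ limits how often this can happen.

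\begin{lemma}\label{le:split}
Let $o_t(C)$, $C\in\cC_t$, be nonnegative and $\cF_t$-measurable. Suppose that, given $\cF_t$ and $V_t$, a valuation $V_t\in C^\circ$ is observed with probability at least $o_t(C)$. With probability at least $1-\delta$, for every node $N$ and for $N=[0,1)$,
\[
\sum_{t=1}^T\ \sum_{C\in\cC_t,\,C\subseteq N}o_t(C)\,\mu_t(C^\circ)^2=\cO\big((\nu(N^\circ)+1/T)\Lambda\big).
\]
\end{lemma}

The cell of the best quote may be split polynomially many times, even for constant $\kappa$. Tracking it at one learning rate is then too expensive. The second lemma surrounds it with a chain of nodes in which the heavy nodes change rarely.

\begin{lemma}\label{le:chain}
Let $J\ge1$ and $\epsilon_j=2^{-j}/J$. For every realization and every $x\in[0,1)$ there are nodes $N^1_t\supseteq\dots\supseteq N^J_t\supseteq C_t(x)$, existing at round $t$, such that
\[
\mu_t\big((N_t^j)^\circ\big)\le\epsilon_j+\mu_t\big(C_t(x)^\circ\big)\qquad\text{for all }t,j.
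\]
For each $j$, the rounds can be divided into at most $3\kappa/\epsilon_j$ intervals on which $(N^1_t,\dots,N^j_t)$ is constant.
\end{lemma}

\section{Optimal Bounds for the Limit Order Book Case}\label{sec:lob}

The algorithm has one level of learners for each level of the chain. The difficulty is that an inner learner gets feedback only when the posted spread reaches its node.

\subsection{Algorithm}

The algorithm takes an integer $J$ with $12\le J\le12+\log_2T$ and sets
\[
\beta=2^{-J},\quad \gamma=120J\beta\le\tfrac12,\quad \beta_j=2^j\beta,\quad \alpha_0=30\beta,\quad \alpha_j=10\beta(2-j/J)\ \ (1\le j<J).
\]
For $\beta^*\ge1/T$, the phrase ``$\beta\asymp\beta^*$'' means $J=12+\lfloor\log_2(1/\min\{1,\beta^*\})\rfloor$.

\paragraph{Units.} Each side $s\in\{A,B\}$ has a \emph{root unit} at level $0$. It also has a unit $(j,N)$ for each level $j\in\{1,\dots,J\}$ and each existing node $N$. In every round each unit proposes a distribution on the knots.
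\begin{itemize}
\item Unit $(J,N)$ puts mass $1/2$ on the smallest and mass $1/2$ on the largest current knot in $N$.
\item For $1\le j<J$, the \emph{experts} of $(j,N)$ are the units $(j+1,N')$ with $N'\subseteq N$, including $N'=N$.
\item The experts of the root are all units of level $1$ and the point masses $\delta_x$, $x\in\cG$.
\end{itemize}
A unit of level $j<J$ keeps a weight for each expert, initially $1$, and proposes the weighted average of their proposals. Hence the proposal of $(j,N)$ is supported in $N$. We call the root's proposal $p_t^s$.

\paragraph{Sampling.} Let $G_t(y)=\min\{x:(p^A_t+p^B_t)([0,x])\ge y\}$ for $y\in(0,2]$. With $U_t$ uniform on $(0,1]$, draw
\begin{equation}\label{eq:sample}
(X_t,Y_t)=\begin{cases}(0,1)&\text{with probability }\gamma,\\ (G_t(U_t),\,G_t(1+U_t))&\text{otherwise.}\end{cases}
\end{equation}
All these intervals contain the point $G_t(1)$. Define
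\[
q_t(z)=\PP_t(X_t<z\le Y_t),\qquad Q_t(x)=\PP_t(X_t\le x\le Y_t),\qquad \rho_t(p)=\ip p{1/Q_t}.
\]
Note that $q_t\ge\gamma$ on $(0,1]$ and $Q_t\ge\gamma$ on $[0,1]$.

\paragraph{Updates.} We estimate the increments of the utilities. These are given by the signed measures
\[
m_t^B=(M_t-V_t)\delta_{V_t}-\ind{V_t\le z}\,dz,\qquad m_t^A=(M_t-V_t)\delta_{V_t}+\ind{V_t>z}\,dz .
\]
Level $j<J$ of side $s$ uses the estimated gain
\[
\hat g_t^{s,j}(x)=\int_{(0,x]}\frac{\ind{X_t<z\le Y_t}}{q_t(z)+\beta_j}\,m_t^s(dz)+\frac{\alpha_j}{Q_t(x)} .
\]
The last term is a bonus for rarely covered prices. If a unit at this level proposes $p$, and one of its experts proposes $p'$ and has weight $w$, then
\begin{equation}\label{eq:update}
w\ \leftarrow\ w\Big(1+\frac{\beta_j}{8}\ip{p'-p}{\hat g_t^{s,j}}\Big)+1 .
\end{equation}

\begin{algorithm}[h]
\caption{Chained Market Making}\label{alg}
\begin{algorithmic}[1]
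\Require horizon $T$, integer $J$, widening on or off
\For{$t=1,\dots,T$}
\State Compute all proposals, from level $J$ down to level $0$, and draw $(X_t,Y_t)$ by \eqref{eq:sample}
\State Set $B_t=X_t$ and $A_t=Y_t$
\State If widening is on and $Y_t<1$, move $A_t$ to the right endpoint of $C_t(Y_t)$
\State Post $(A_t,B_t)$, receive the feedback, and update all weights by \eqref{eq:update}
\State If a cell is split, create the units of the two new nodes and add them as experts
\EndFor
\end{algorithmic}
\end{algorithm}

Widening lets the learner see inside the cell of its own ask. Algorithm~\ref{alg} has $\cO(JT)$ units, each with $\cO(T)$ experts, and $\cO(T)$ knots. It therefore uses polynomially many arithmetic operations.

\subsection{Theoretical Results}

The first lemma shows that the update can be computed.

\begin{lemma}\label{le:feed}
For $x\le y$ we have $u^s_t(y)-u^s_t(x)=m^s_t((x,y])$, and $|m_t^s|\le\delta_{V_t}+\Leb$. The feedback determines the restriction of $m^s_t$ to $(X_t,Y_t]$ if the rule is strict or widening is on.
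\end{lemma}

For distributions $p,p'$ on $[0,1)$, put $h_{p,p'}(z)=p'([z,1])-p([z,1])$. By Lemma~\ref{le:feed} and Fubini's theorem, $\ip{p'-p}{u_t^s}=\int h_{p,p'}\,dm^s_t$. Integrals in $z$ are over $(0,1]$.

\begin{lemma}\label{le:sample}
The following hold in every round.
\begin{enumerate}
\item[(a)] $\E[u^A_t(Y_t)+u^B_t(X_t)\mid\cF_t,V_t,M_t]\ge\ip{p^A_t}{u^A_t}+\ip{p^B_t}{u^B_t}-\gamma$.
\item[(b)] $Q_t$ is first nondecreasing and then nonincreasing, and $\rho_t(p^A_t)+\rho_t(p^B_t)\le4J$.
\item[(c)] $|h_{p,p'}(z)|\le q_t(z)\,(\rho_t(p)+\rho_t(p'))$ for all $p,p'$ and all $z\in(0,1]$.
\end{enumerate}
\end{lemma}

Part (c) lets us charge the cost of censoring to $\rho_t$. Part (b) controls $\rho_t$ at the root, but $\rho_t$ can be as large as $1/\gamma$ at other units. The bonus will cancel those terms.

\begin{lemma}\label{le:unit}
With probability at least $1-\delta$, the following holds for each side $s$, each unit of level $j<J$, each of its experts, and each interval $I$ of rounds during which both exist. If they propose $p_t$ and $p'_t$ respectively, then
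\[
\sum_{t\in I}\ip{p'_t-p_t}{u^s_t}\le\cO\Big(\frac\Lambda{\beta_j}\Big)+\sum_{t\in I}\Big[4e_t+\alpha_j\big(\rho_t(p_t)-\rho_t(p_t')\big)+\frac\beta J\big(\rho_t(p_t)+\rho_t(p'_t)\big)\Big],
\]
where
\[
e_t=\int|h_{p_t,p_t'}(z)|\,\frac{\beta_j}{q_t(z)+\beta_j}\,(\mu_t+\Leb)(dz).
\]
\end{lemma}

We sum this bound along the chain of Lemma~\ref{le:chain}. Define
\[
D^s_t(x)=u^s_t(l_t(x))+\ind{V_t\in C_t(x)^\circ}-\ip{p^s_t}{u^s_t}.
\]
By Lemma~\ref{le:feed}, $u^s_t(x)-\ip{p^s_t}{u^s_t}\le D^s_t(x)+1/T$.

\begin{lemma}\label{le:master}
With probability at least $1-\delta$, for both sides $s$, all $x\in[0,1)$ and all $n\le T$,
\[
\sum_{t\le n}D^s_t(x)\le157J\beta T+\cO\Big(\frac{J^2\kappa\Lambda}\beta\Big)+\sum_{t\le n}\Big[5J\mu_t(C_t(x)^\circ)-\frac{5\beta}{Q_t(l_t(x))}\Big].
\]
\end{lemma}

If the cell of $x$ is rarely visible, the negative term pays for the valuations missed there. If it is often visible, Lemma~\ref{le:split} bounds its mass. This gives the main result.

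\begin{theorem}\label{th:main}
In scenario \textup{(regular)}, Algorithm~\ref{alg} with widening satisfies, with probability at least $1-\delta$,
\[
R_T=\cO\big(J\beta T+J^2\kappa\Lambda/\beta\big).
\]
In particular, if $\kappa\le k$ and $\beta\asymp\sqrt{k/T}\,\log_2T$, then
\[
R_T=\cO\big(\sqrt{kT}\,\log T\,\log(T/\delta)\big).
\]
Under full feedback the same bounds hold in scenario \textup{(strict)}, without widening.
\end{theorem}

Under the strict rule, widening can give up the trades with an atom at the end of the cell. We then switch it off and rely on the rounds with $(X_t,Y_t)=(0,1)$ to refine the grid.

\begin{theorem}\label{th:strict}
In scenario \textup{(strict)}, let $\kappa\le k\le T$ and $\beta\asymp\max\{T^{-1/2},((k-1)/T)^{1/3}\}$. With probability at least $1-\delta$, Algorithm~\ref{alg} without widening satisfies
\[
R_T=\tO\big(\sqrt T+(k-1)^{1/3}T^{2/3}\big).
\]
\end{theorem}

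No logarithm is lost in the setting of \citet[Theorem~4.3]{VSM}. There the valuations are i.i.d.\ with c.d.f.\ $F$, the price $M_t$ is chosen without seeing $V_t$, and regret is measured with $U_t(a,b)=(M_t-b)F(b)+(a-M_t)(1-F(a))$.

\begin{proposition}\label{pr:iid}
In that setting, the algorithm of Theorem~\ref{th:strict} with $k=1$ satisfies, with probability at least $1-\delta$,
\[
\sup_{a\ge b}\sum_t\big(U_t(a,b)-U_t(A_t,B_t)\big)=\cO\big(\sqrt T\log(T/\delta)\big).
\]
\end{proposition}

Finally, call the valuations \emph{exogenous} if the learner's coins in each round $t$ are independent of $(\cF_t,M_t,V_1,\dots,V_T)$. This holds when the valuation process does not react to the learner. The prices may still react.

\begin{theorem}\label{th:free}
In scenario \textup{(regular)} with exogenous valuations, a restarted version of Algorithm~\ref{alg} that knows only $T$ satisfies $R_T=\cO(\sqrt{\kappa T}\log T\log(T/\delta))$ with probability at least $1-\delta$.
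\end{theorem}

We leave open whether exogeneity can be dropped from Theorem~\ref{th:free}, and what the exact logarithmic factors are.

\section{Two Impossibility Results}\label{sec:lb}

The first result shows that Theorem~\ref{th:main} is optimal up to logarithms, even with full feedback. It combines the shrinking intervals of \citet[Theorem~5.1]{VSM} with the block argument of \citet{BPS}.

\begin{theorem}\label{th:lb1}
Let $k\in[1,T]$. Under either rule and for every learner with full feedback, there is an oblivious adversary with atomless laws and $\kappa\le k$ such that $\E R_T\ge\sqrt{kT}/9$.
\end{theorem}

The second shows that the slower rate of Theorem~\ref{th:strict} is unavoidable.

\begin{theorem}\label{th:lb2}
Let $k\in[1,T]$. In scenario \textup{(strict)} and for every learner with limit order book feedback, there is an oblivious adversary with independent valuations and $\kappa\le k$ such that
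\[
\E R_T\ge\tfrac1{12}\max\big\{\sqrt T,\ (k-1)^{1/3}T^{2/3}\big\}.
\]
\end{theorem}

In the construction, most traders have valuation $1/2$, and selling to them is profitable. A few have a valuation just below $1/2$, and selling to them loses money. The gap is chosen so small, depending on the learner, that it cannot be guessed. To find it the learner must ask at least $1/2$, which forfeits the profitable trades. Under the inclusive rule an ask of exactly $1/2$ would keep them.

\appendix
\section*{Appendix}

Appendices~\ref{app:grid}, \ref{app:lob} and~\ref{app:lb} contain the proofs for Sections~\ref{sec:grid}, \ref{sec:lob} and~\ref{sec:lb}, respectively.

We use one concentration tool repeatedly. Let $\zeta_t$ be determined by the end of round $t$, and suppose that $\E_te^{\zeta_t}\le e^{a_t}$ for some $\cF_t$-measurable $a_t$. Take any family of $T^{\cO(1)}$ such processes. By Markov's inequality and a union bound, with probability at least $1-\delta$,
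\begin{equation}\label{eq:tool}
\sum_{t\in I}\zeta_t\le\sum_{t\in I}a_t+\cO(\Lambda)\qquad\text{for all processes and all intervals $I$ of rounds.}
\end{equation}
On $[0,1]$ we have $e^z\le1+2z$ and $e^{-z}\le1-z/2$. So for processes $Z_t\in[0,1]$ this gives
\begin{equation}\label{eq:mult}
\sum_{t\in I}Z_t\le2\sum_{t\in I}\E_tZ_t+\cO(\Lambda),\qquad \sum_{t\in I}\E_tZ_t\le2\sum_{t\in I}Z_t+\cO(\Lambda).
\end{equation}
Nodes are random. We index them by order of creation, and we set a process to zero until the nodes it involves exist. Existence at round $t$ is $\cF_t$-measurable, so both bounds apply. Dividing $\delta$ among $T^{\cO(1)}$ events changes $\Lambda$ by a constant factor only.

\section{Warm up}\label{app:grid}

\begin{proof}[Proof of Lemma~\ref{le:split}]
Fix $N$. If round $t$ splits a cell $[l,r)\subseteq N$, put
\[
S_t=\min\{\mu_t((l,V_t]),\ \mu_t([V_t,r))\}.
\]
Otherwise put $S_t=0$.

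\emph{Conditional mean.} Let $C\in\cC_t$ with $C\subseteq N$, and let $m=\mu_t(C^\circ)$. Parametrize the restriction of $\mu_t$ to $C^\circ$ by its quantile $y\in(0,m)$. At quantile $y$, the two masses in $S_t$ are at least $y$ and $m-y$. Since $\int_0^m\min\{y,m-y\}\,dy=m^2/4$,
\begin{equation}\label{eq:Smean}
\E_tS_t\ge\frac14\sum_{C\in\cC_t,\,C\subseteq N}o_t(C)\mu_t(C^\circ)^2 .
\end{equation}

\emph{Pathwise sum.} The \emph{size} of a node is the number of cells it contains after round $T$, which is at most $T+1$. For a split in round $t$, let $H_t$ be the part of smaller size, with ties broken arbitrarily. Then $S_t\le\nu(\{V_t\})+\nu(H_t^\circ)$. The splitting points are distinct elements of $N^\circ$. A given point lies in at most $\log_2(T+1)$ of the sets $H_t^\circ$, because the size of its cell at least halves each time. Hence
\begin{equation}\label{eq:Ssum}
\sum_tS_t\le\nu(N^\circ)\big(1+\log_2(T+1)\big).
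\end{equation}

\emph{Concentration.} Note that $S_t\le\mu_t(N^\circ)$. For every $N$ and every $y\in\{2^{-i}:0\le i\le\lceil\log_2T\rceil\}$, apply \eqref{eq:mult} to $Z_t=S_t\ind{\mu_t(N^\circ)\le y}/y$. On the resulting event, take the smallest such $y$ with $y\ge\min\{1,\nu(N^\circ)\}$. Then all the indicators equal $1$, and $y\le2\nu(N^\circ)+1/T$. We obtain $\sum_t\E_tS_t\le2\sum_tS_t+\cO(y\Lambda)$. Combine this with \eqref{eq:Smean} and \eqref{eq:Ssum}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:chain}]
Write $C_t=C_t(x)$, and set $N_1^j=C_1$ for all $j$. For $t\ge2$, let $j_t$ be the smallest $j$ with $\mu_t((N^j_{t-1})^\circ\setminus C_t^\circ)>\epsilon_j$. Let $j_t=J+1$ if there is none. Put $N^j_t=N^j_{t-1}$ for $j<j_t$, and $N^j_t=C_t$ for $j\ge j_t$. The cells $C_t$ decrease with $t$, so the inclusions and the mass bound hold.

For fixed $j$, the nodes $N^j_t$ decrease with $t$. The sets $(N^j_{t-1})^\circ\setminus(N^j_t)^\circ$ are therefore disjoint. When $j_t=j$, this set has $\nu$-mass greater than $\epsilon_j$. So $j_t=j$ in at most $\kappa/\epsilon_j$ rounds. The tuple $(N^1_t,\dots,N^j_t)$ thus changes at most $\sum_{i\le j}\kappa/\epsilon_i\le2\kappa/\epsilon_j$ times.
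\end{proof}

\section{Optimal Bounds for the Limit Order Book}\label{app:lob}

\begin{proof}[Proof of Lemma~\ref{le:feed}]
The first claim follows from
\[
u^B_t(x)=(M_t-V_t)\ind{V_t\le x}-(x-V_t)_+,\qquad u^A_t(x)=u^B_t(x)+x-M_t .
\]
For the second, note that $B_t=X_t$ and $A_t\ge Y_t$. Without a trade, $V_t$ is known. If the trader sells, then $V_t\le X_t$. If the trader buys, then $V_t>Y_t$, except under the inclusive rule with $A_t=Y_t=1$, where the trade reveals that $V_t=1$. When $V_t\le X_t$ or $V_t>Y_t$, the atom lies outside $(X_t,Y_t]$ and the density there is a known constant.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:sample}]
Drop $t$. Let $\pi=p^A+p^B$, $z^*=G(1)$, $X'=G(U)$ and $Y'=G(1+U)$. The laws of $X'$ and $Y'$ sum to $\pi$. Both $X'\le z^*\le Y'$ and $X\le z^*\le Y$ always hold.

(a) We have $\E Y'=z^*+\int(x-z^*)_+\,d\pi\ge\int x\,dp^A$. Using $u^A(x)=u^B(x)+x-M$,
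\[
\E[u^A(Y')+u^B(X')]=\ip\pi{u^B}+\E Y'-M\ge\ip{p^A}{u^A}+\ip{p^B}{u^B}.
\]
The left side is at most $1$, and $u^A(1)+u^B(0)\ge0$. So mixing in the pair $(0,1)$ costs at most $\gamma$.

(b) We have $Q(x)=\PP(X\le x)$ for $x\le z^*$, and $Q(x)=\PP(Y\ge x)$ for $x\ge z^*$. This gives the monotonicity. It also gives $Q(G(y))\ge\gamma+(1-\gamma)y$ and $Q(G(1+y))\ge\gamma+(1-\gamma)(1-y)$ for $y\in(0,1]$. Therefore
\[
\ip\pi{1/Q}\le2\int_0^1\frac{dy}{\gamma+(1-\gamma)y}=\frac{2\ln(1/\gamma)}{1-\gamma}\le4J .
\]

(c) If $z\le z^*$, then $Q(x)\le\PP(X<z)=q(z)$ for all $x<z$. Hence
\[
|h_{p,p'}(z)|\le(p+p')([0,z))\le q(z)\ip{p+p'}{1/Q}.
\]
If $z>z^*$, then $Q(x)\le\PP(Y\ge z)=q(z)$ for all $x\ge z$. Now use $|h_{p,p'}(z)|\le(p+p')([z,1])$ in the same way.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:unit}]
Let $\eta=\beta_j/8\le1/16$ and $h_t=h_{p_t,p'_t}$. Define
\[
d_t=\int h_t\,dm^s_t,\qquad \hat d_t=\int h_t(z)\frac{\ind{X_t<z\le Y_t}}{q_t(z)+\beta_j}\,m^s_t(dz),\qquad y_t=\alpha_j\big(\rho_t(p'_t)-\rho_t(p_t)\big).
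\]
Then $d_t=\ip{p'_t-p_t}{u^s_t}$ and $\hat d_t+y_t=\ip{p'_t-p_t}{\hat g^{s,j}_t}$. Since $|h_t|\le1$ and $|m^s_t|$ has mass at most $2$, we have $\eta|d_t|\le1/8$ and $\eta|\hat d_t|\le1/4$. Also $|y_t|\le30\beta/\gamma=1/(4J)$. It follows that $\eta|\hat d_t+y_t|\le1/2$ and
\begin{equation}\label{eq:ysq}
2\eta y_t^2\le\frac18\cdot\frac1{4J}\cdot30\beta\big(\rho_t(p_t)+\rho_t(p'_t)\big)\le\frac\beta J\big(\rho_t(p_t)+\rho_t(p'_t)\big).
\end{equation}

\emph{Weights.} All weights are at least $1$. The multiplicative part of \eqref{eq:update} preserves the total weight of a unit, because $p_t$ is the weighted average of its experts. A unit has at most $4T$ experts, so its total weight never exceeds $4T(T+1)$. The weight of our expert after the interval $I$ is at least $\prod_{t\in I}(1+\eta(\hat d_t+y_t))$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$,
\begin{equation}\label{eq:prod}
\sum_{t\in I}\big(\eta\hat d_t+\eta y_t-2\eta^2\hat d_t^2-2\eta^2y_t^2\big)\le\ln(4T(T+1)).
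\end{equation}

\emph{Estimation.} Average first over the learner's coins, and then use $|m^s_t|\le\delta_{V_t}+\Leb$. This gives $\E_t[d_t-\hat d_t]\le e_t$. By the Cauchy--Schwarz inequality with respect to $|m_t^s|$, the same steps give
\[
\E_t\hat d_t^2\le2\int\frac{h_t^2\,q_t}{(q_t+\beta_j)^2}\,d(\mu_t+\Leb)\le\frac{e_t}{4\eta},\qquad
\E_td_t^2\le2\int h_t^2\,d(\mu_t+\Leb)\le\frac{e_t}{2\eta}.
\]
The last step uses $q_t+\beta_j\le2$. Put $\zeta_t=\eta(d_t-\hat d_t)+2\eta^2\hat d_t^2$. Then $|\zeta_t|\le\eta|d_t|+\frac32\eta|\hat d_t|\le1/2$. Consequently
\[
\E_t\zeta_t\le\tfrac32\eta e_t,\qquad \E_t\zeta_t^2\le2\eta^2\E_td_t^2+\tfrac92\eta^2\E_t\hat d_t^2\le\tfrac{17}8\eta e_t .
\]
Since $e^z\le1+z+z^2$ for $|z|\le1$, we get $\E_te^{\zeta_t}\le\exp(4\eta e_t)$. By \eqref{eq:tool}, $\sum_{t\in I}\zeta_t\le4\eta\sum_{t\in I}e_t+\cO(\Lambda)$ for all units, experts and intervals. Add this to \eqref{eq:prod}. The terms in $\hat d_t$ cancel. Divide by $\eta$ and apply \eqref{eq:ysq}.
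\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:master}]
Work on the event where Lemma~\ref{le:unit} holds and \eqref{eq:mult} holds for $\ind{V_t\in N^\circ}$ for all nodes $N$. Fix $s,x,n$, and take the chain of Lemma~\ref{le:chain}. Let $P^0_t=p^s_t$, and let $P^j_t$ be the proposal of unit $(j,N^j_t)$ for $j\ge1$. Write $\rho^j_t=\rho_t(P_t^j)$ and $c_t=\mu_t(C_t(x)^\circ)$. Sums in $t$ run over $t\le n$.

\emph{One level.} Consider $e_t$ for the pair $(P^j_t,P^{j+1}_t)$. By Lemma~\ref{le:sample}(c), its integrand is at most $\min\{1,\beta_j(\rho^j_t+\rho^{j+1}_t)\}$. For $j=0$ this gives $e_t\le2\beta(\rho^0_t+\rho^1_t)$. For $j\ge1$, both proposals are supported in $N_t^j$, so the integrand vanishes outside $(N^j_t)^\circ$. This set has $(\mu_t+\Leb)$-mass at most $\epsilon_j+c_t+1/T$. Since $\beta_j\epsilon_j=\beta/J$,
\[
e_t\le\frac\beta J(\rho^j_t+\rho^{j+1}_t)+c_t+\frac1T .
\]
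Apply Lemma~\ref{le:unit} on each of the at most $3\kappa/\epsilon_{j+1}$ intervals on which the two units are fixed. Note that $\epsilon_{j+1}\beta_j=\beta/(2J)$. With $\lambda_0=9\beta$, and $\lambda_j=5\beta/J$ for $j\ge1$, we obtain
\begin{equation}\label{eq:level}
\sum_t\ip{P^{j+1}_t-P^j_t}{u^s_t}\le\cO\Big(\frac{J\kappa\Lambda}\beta\Big)+\sum_t\Big[(\alpha_j+\lambda_j)\rho^j_t-(\alpha_j-\lambda_j)\rho^{j+1}_t+4c_t\Big].
\end{equation}

\emph{Summing the levels.} Add \eqref{eq:level} over $j=0,\dots,J-1$. The coefficients are as follows.
\begin{itemize}
\item That of $\rho_t^0$ is $39\beta$.
\item That of $\rho^1_t$ is $(20\beta-5\beta/J)-21\beta<0$.
\item That of $\rho^j_t$, for $2\le j<J$, is $\alpha_j-\alpha_{j-1}+10\beta/J=0$.
\item That of $\rho^J_t$ is $-(10\beta+5\beta/J)$.
\end{itemize}
By Lemma~\ref{le:sample}(b), $\rho^0_t\le4J$. The knot $l_t(x)$ lies between the two extreme knots of $N^J_t$. By the same lemma, $Q_t$ is at most $Q_t(l_t(x))$ at one of them. So $\rho^J_t\ge1/(2Q_t(l_t(x)))$, and
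\begin{equation}\label{eq:levels}
\sum_t\ip{P^J_t-p^s_t}{u^s_t}\le156J\beta T+\cO\Big(\frac{J^2\kappa\Lambda}\beta\Big)+\sum_t\Big[4Jc_t-\frac{5\beta}{Q_t(l_t(x))}\Big].
\end{equation}

\emph{The last level.} By Lemma~\ref{le:feed},
\[
u^s_t(l_t(x))+\ind{V_t\in C_t(x)^\circ}-\ip{P^J_t}{u^s_t}\le2\cdot\ind{V_t\in(N^J_t)^\circ}+1/T .
\]
Apply \eqref{eq:mult} on each of the at most $3\kappa/\epsilon_J$ intervals on which $N^J_t$ is fixed. The right side then sums to at most $4\epsilon_JT+4\sum_tc_t+\cO(\kappa\Lambda/\epsilon_J)$, where $\epsilon_J=\beta/J$. Add this to \eqref{eq:levels} and use $J\ge12$.
\end{proof}

The remaining proofs share a decomposition. Let $\Delta_t=\ip{p^A_t}{u^A_t}+\ip{p^B_t}{u^B_t}-u_t(A_t,B_t)$. By \eqref{eq:sides},
\begin{equation}\label{eq:decomp}
R_T\le2+\sum_s\sup_{x\in[0,1)}\sum_tD^s_t(x)+\sum_t\Delta_t .
\end{equation}
Under the strict rule without widening, Lemma~\ref{le:sample}(a) gives $\E_t\Delta_t\le\gamma$. As $|\Delta_t|\le3$, the Azuma--Hoeffding inequality gives, with probability at least $1-\delta$,
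\begin{equation}\label{eq:play}
\sum_t\Delta_t\le\gamma T+\cO(\sqrt{T\Lambda}).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:main}]
With widening, $X_t\le l_C\le Y_t$ implies $B_t\le l_C$ and $A_t\ge r_C$. So Lemma~\ref{le:split} applies with $o_t(C)=Q_t(l_C)$. This is also true under full feedback. Taking $N=[0,1)$,
\begin{equation}\label{eq:Sigma}
\sum_t\sum_{C\in\cC_t}Q_t(l_C)\mu_t(C^\circ)^2=\cO(\kappa\Lambda).
\end{equation}
For $c\ge0$ and $Q>0$, the AM--GM inequality gives $5Jc\le3\beta/Q+25J^2Qc^2/(12\beta)$. Insert this in Lemma~\ref{le:master} and use \eqref{eq:Sigma}. For all $s,x,n$,
\begin{equation}\label{eq:strong}
\sum_{t\le n}\Big[D^s_t(x)+\frac{2\beta}{Q_t(l_t(x))}\Big]\le157J\beta T+\cO\Big(\frac{J^2\kappa\Lambda}\beta\Big).
\end{equation}

Next we bound the cost of widening. In scenario (regular), almost surely the trader buys exactly when $V_t\ge A_t$. For atomless laws this is because $A_t$ and $V_t$ are independent given $\cF_t$. Hence
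\[
u_t(A_t,B_t)\ge u^A_t(Y_t)+u^B_t(X_t)-\ind{Y_t<V_t<A_t}.
\]
By the Cauchy--Schwarz inequality and $\PP_t(Y_t=l_C)\le Q_t(l_C)$,
\[
\PP_t(Y_t<V_t<A_t)=\sum_{C\in\cC_t}\PP_t(Y_t=l_C)\mu_t(C^\circ)\le\Big(\sum_{C\in\cC_t}Q_t(l_C)\mu_t(C^\circ)^2\Big)^{1/2}.
\]
By \eqref{eq:Sigma}, these probabilities sum to $\cO(\sqrt{\kappa T\Lambda})$. Lemma~\ref{le:sample}(a) and the Azuma--Hoeffding inequality now give
\begin{equation}\label{eq:play2}
\sum_t\Delta_t\le\gamma T+\cO(\sqrt{\kappa T\Lambda}).
\end{equation}
In the full-feedback case this follows from \eqref{eq:play}.

Combine \eqref{eq:decomp}, \eqref{eq:strong} and \eqref{eq:play2}, using $\gamma=120J\beta$ and $\sqrt{\kappa T\Lambda}\le\beta T+\kappa\Lambda/\beta$. This proves the first bound. The tuned bound follows from $J=\cO(\log T)$. If $\sqrt{k/T}\log_2T>1$, it follows instead from $R_T\le2T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:strict}]
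Lemma~\ref{le:split} applies with $o_t(C)=\gamma$. Fix $x$. Write $C_t=C_t(x)$, $c_t=\mu_t(C_t^\circ)$ and $\theta=2(\kappa-1)+1/T$. The measure $\nu-\mu_t$ is nonnegative and has mass $\kappa-1$. So $c_t\ge\nu(C_t^\circ)-\theta/2$.

Group the rounds with $\nu(C_t^\circ)>\theta$ by the value $y\in\{\theta,2\theta,4\theta,\dots\}$ for which $\nu(C^\circ_t)\in(y,2y]$. There are $\cO(\log T)$ groups. Within a group, $c_t\ge y/2$, and all the cells lie in the earliest one. Applying Lemma~\ref{le:split} to that node,
\[
\sum_{t\in\text{group}}c_t\le\frac2y\sum_{t\in\text{group}}c_t^2=\cO(\Lambda/\gamma).
\]
The cells of the remaining rounds also lie in the earliest of them, whose interior has $\nu$-mass at most $\theta$. Over these rounds $\sum c_t^2=\cO(\theta\Lambda/\gamma)$, and so $\sum c_t=\cO(\sqrt{T\theta\Lambda/\gamma})$.

Insert both bounds in Lemma~\ref{le:master} and drop its negative term. With \eqref{eq:decomp} and \eqref{eq:play},
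\[
R_T=\tO\Big(\beta T+\frac k\beta+\sqrt{\frac{(k-1)T}\beta}\Big).
\]
For the stated $\beta$, the first and third terms are $\cO(\sqrt T+(k-1)^{1/3}T^{2/3})$. The second is $\cO(\sqrt T+(k-1)^{2/3}T^{1/3})$, which is no larger because $k\le T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:iid}]
Here $\beta\asymp T^{-1/2}$. Apply Lemma~\ref{le:unit} to the root and the expert $\delta_x$, $x\in\cG$. As in \eqref{eq:level}, the coefficient of $\rho_t(p^s_t)$ is at most $39\beta$, and that of $\rho_t(\delta_x)$ is negative. Therefore
\[
\sum_t\big(u^s_t(x)-\ip{p^s_t}{u^s_t}\big)\le\cO(\Lambda/\beta)+156J\beta T=\cO(\sqrt T\Lambda).
\]
By \eqref{eq:play}, the realized regret against every pair of quotes from $\cG$ is $\cO(\sqrt T\Lambda)$. In this setting $V_t$ is independent of the past, of $M_t$ and of the quotes. By the Azuma--Hoeffding inequality and a union bound over $\cG$, replacing $u_t$ by $U_t$ costs $\cO(\sqrt{T\Lambda})$.

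It remains to round, as in \citet[Lemma~3.2]{VSM}. Let $\bar M$ be the average price. The average utility of a bid $b$ is $(\bar M-b)F(b)$. If $b\ge\bar M-1/T$, replace $b$ by $0$. Otherwise round it up to $\cG$. The average utility of an ask $a$ is $(a-\bar M)(1-F(a))$. If $a<\bar M$, replace $a$ by $1-1/T$. Otherwise round it down to $\cG$. Each replacement lowers the average by at most $1/T$, so the total cost is at most $2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:free}]
\emph{The restarts.} Play in phases. Each phase runs a fresh copy of Algorithm~\ref{alg} with horizon parameter $T$ and widening. The first has $\beta\asymp T^{-1/2}$. Writing $l=l_t(x)$, define
\[
\hat D^s_t(x)=\int h_{p^s_t,\delta_l}(z)\frac{\ind{X_t<z\le Y_t}}{q_t(z)}\,m^s_t(dz)+\frac{\ind{X_t\le l\le Y_t,\ V_t\in C_t(x)^\circ}}{Q_t(l)} .
\]
After each round compute
\[
H=\max_{s,x}\sum_t\Big[\hat D^s_t(x)+\frac\beta{Q_t(l_t(x))}\Big],
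\]
where the sum runs over the current phase so far. The sum is observable, and it depends on $x$ only through its current cell. If $H>200J\beta T$ and $J>12$, start a new phase with $J-1$ in place of $J$.

There are $\cO(\log T)$ phases, and the phase of round $t$ is $\cF_t$-measurable. The preceding proofs therefore apply to each phase, with all processes set to zero outside it. So \eqref{eq:strong} and \eqref{eq:play2} hold in all phases.

\emph{Accuracy of $H$.} Every $x\in[0,1)$ has the same cells as the largest point of $\cG\cup\{V_1,\dots,V_T\}$ not exceeding it. We condition on all the valuations, which leaves at most $2T$ fixed points $x$ to consider. Let $\E'_t$ denote conditioning on $(\cF_t,M_t,V_1,\dots,V_T)$. By exogeneity, $\E'_t\hat D^s_t(x)=D^s_t(x)$. Also $|\hat D^s_t(x)|\le3/\gamma$.

By the Cauchy--Schwarz inequality and Lemma~\ref{le:sample}(b,c), the integral in $\hat D_t^s(x)$ has second moment at most $4(4J+1/Q_t(l))$. The other term has second moment at most $1/Q_t(l)$. Thus $\E'_t\hat D^s_t(x)^2\le32J+10/Q_t(l)$. With $\eta=\beta/10$, the bound $e^z\le1+z+z^2$ gives
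\[
\E'_t\exp\big(\pm\eta(\hat D^s_t(x)-D^s_t(x))\big)\le\exp\big(\eta^2(32J+10/Q_t(l))\big).
\]
Apply \eqref{eq:tool} with this filtration. On every initial segment of every phase, and for all $s,x$,
\begin{equation}\label{eq:test}
\Big|\sum_t\big(\hat D^s_t(x)-D^s_t(x)\big)\Big|\le\sum_t\frac\beta{Q_t(l_t(x))}+4J\beta T+\cO(\Lambda/\beta).
\end{equation}

\emph{The value of $\beta$ stays small.} By \eqref{eq:strong} and \eqref{eq:test}, $H\le161J\beta T+\cO(J^2\kappa\Lambda/\beta)$. A restart therefore implies $\beta^2=\cO(J\kappa\Lambda/T)$. So every phase has $\beta=\cO(\sqrt{\kappa\Lambda\log T/T})$.

\emph{Regret of a phase.} Suppose $J>12$. Before the last round of the phase we have $H\le200J\beta T$, and the last round has $D^s_t(x)\le3$. By \eqref{eq:test}, the sum of $D^s_t(x)$ over the phase is $\cO(J\beta T+\Lambda/\beta)$. By \eqref{eq:decomp} and \eqref{eq:play2}, the regret of the phase is
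\[
\cO\big(J\beta T+\Lambda/\beta+\sqrt{\kappa T\Lambda}\big).
\]
For $J=12$ this bound is trivial. The total regret is at most the sum over phases. Since $\beta$ doubles at each restart, this sum is $\cO(\sqrt{\kappa T\Lambda}\,\log^{3/2}T+\Lambda\sqrt T)=\cO(\sqrt{\kappa T}\,\Lambda\log T)$.
\end{proof}

\section{Proofs of the Impossibility Results}\label{app:lb}

Both proofs divide the rounds into $n\le T$ consecutive blocks, each of length at least $\ell=\lfloor T/n\rfloor\ge T/(2n)$.

\begin{proof}[Proof of Theorem~\ref{th:lb1}]
Let $n=\lfloor k\rfloor$, $\tau=1/(100T)$ and $I_1=[1/2,1/2+\tau]$. The prices are independent fair bits. In block $i$, the valuations are uniform on the middle third of $I_i$, independently of the prices in that block. Let $S_i$ be the sum of $M_t-1/2$ over block $i$. Let $I_{i+1}$ be the upper third of $I_i$ if $S_i\ge0$, and the lower third otherwise. Only $n$ laws are used, so $\kappa\le k$.

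The price $M_t$ is independent of $(V_t,A_t,B_t)$. So the learner earns at most $\E|V_t-1/2|\le\tau$ per round in expectation.

Take $b<a$ in the interior of $I_{n+1}$. This pair buys from every trader of block $i$ if $S_i\ge0$, and sells to every one of them otherwise. It therefore earns at least $\sum_i|S_i|-\tau T$. Khintchine's inequality gives $\E|S_i|\ge\sqrt{\ell/12}$, and $n\sqrt\ell\ge\sqrt{kT}/2$. Hence
\[
\E R_T\ge\frac{\sqrt{kT}}{2\sqrt{12}}-\frac1{50}\ge\frac{\sqrt{kT}}9 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lb2}]
Put $y=(k-1)^{2/3}T^{1/3}$, $n=\max\{1,\lceil y\rceil\}$, $\epsilon=1/(2\sqrt\ell)$ and $\tau_0=1/(1000T)$. We will choose deterministic numbers $\tau_0\ge\tau_1\ge\dots\ge\tau_n>0$. Each round is independently \emph{rare} with probability $\epsilon$, and \emph{common} otherwise. In block $i$,
\[
(V_t,M_t)=\begin{cases}(1/2,\ 0)&\text{in a common round},\\(1/2-\tau_i,\ 1)&\text{in a rare round}.\end{cases}
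\]
Then $\kappa\le1+(n-1)\epsilon$. If $n\ge2$, then $n-1\le y$ and $\epsilon\le\sqrt{n/(2T)}\le\sqrt{y/T}$. So in all cases $\kappa\le1+y^{3/2}/\sqrt T=k$.

\emph{Regret counts bad rounds.} The pair $a=b=1/2-\tau_n$ earns at least $1/2-\tau_0$ in every round. The learner earns at most $|M_t-V_t|\le1/2+\tau_0$. Call a round \emph{bad} if the learner earns at most $0$. Then
\begin{equation}\label{eq:bad}
R_T\ge\tfrac12\,\#\{\text{bad rounds}\}-2\tau_0T .
\end{equation}

\emph{Choice of $\tau_i$.} Suppose that $\tau_1,\dots,\tau_{i-1}$ are fixed. Continue the learner through block $i$ in a fictitious run, with the same coins and the same round types.
\begin{itemize}
\item A common round gives the true feedback.
\item A rare round with $A_t<1/2$ reports that the trader bought and that $M_t=1$.
\item The first rare round with $A_t\ge1/2$ stops the run.
\end{itemize}
The law of this run does not involve $\tau_i$, and the run has finitely many asks. So we can choose $\tau_i\in(0,\tau_{i-1}]$ such that, with probability at least $1-\tau_0$, none of its asks lies in $[1/2-\tau_i,1/2)$. On this event the real and fictitious quotes agree in every round of the fictitious run.

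On the same event, two kinds of rounds of the fictitious run are bad in the real game. In a common round with $A_t\ge1/2$, the trader does not buy, and a purchase by the learner earns $-B_t\le0$. In a rare round with $A_t<1/2$, the trader buys and the learner earns $A_t-1<0$.

\emph{Counting.} Let $n_1$ and $n_0$ be the expected numbers of rounds of the fictitious run with $A_t\ge1/2$ and with $A_t<1/2$, including the stopping round. The type of a round is independent of its quotes and of whether it is reached. So the expected number of rounds of the two kinds is $(1-\epsilon)n_1+\epsilon n_0$, and the run is stopped with probability $\epsilon n_1$. Recall that $\epsilon\le1/2$.
\begin{itemize}
\item If $\epsilon n_1\ge1/2$, the expected number is at least $1/(4\epsilon)=\sqrt\ell/2$.
\item Otherwise the run covers the whole block with probability at least $1/2$. Then $n_0+n_1\ge\ell/2$, and the expected number is at least $\epsilon\ell/2=\sqrt\ell/4$.
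\end{itemize}
The exceptional events remove at most $\tau_0T$ rounds in expectation, over all blocks together. By \eqref{eq:bad},
\[
\E R_T\ge\frac{n\sqrt\ell}8-\frac52\tau_0T\ge\frac{\sqrt{nT}}{8\sqrt2}-\frac1{400}\ge\frac{\sqrt{nT}}{12}.
\]
Finally, $n\ge\max\{1,y\}$ gives $\sqrt{nT}\ge\max\{\sqrt T,(k-1)^{1/3}T^{2/3}\}$.
\end{proof}

\end{document}
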